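# Differentially Private Distributed Matrix Multiplication with Shared Randomness: The Accuracy-Privacy Trade-off for $t+1$ Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Devulapalli, Cadambe, Calmon and Jeong studied approximate private matrix multiplication with fewer than $2t+1$ nodes, and asked whether it helps to correlate the noise added to the two matrices. We answer this question for decoding from $t+1$ nodes, which includes their two-node setting. As in their model, noise is additive, each node multiplies its two noisy inputs, and the decoder is linear. The view of any $t$ nodes must be $\epsilon$-differentially private when every input entry may change by one. For independent $L\times L$ inputs with expected squared Frobenius norm at most $\eta$, where $\eta\ge1$, we determine the optimal worst-case mean square error up to an absolute constant, for all $L$, $t$ and $\epsilon$. For fixed $L$ and large $\epsilon$ it decays as $e^{-2\epsilon/(c+2)}$, with an extra factor $\epsilon^{-2/(c+2)}$ when $L$ is odd. Here $c=\lceil 3L^2/4\rceil$ is the codimension of the set of matrix pairs with product zero. Independent noise cannot decay faster than $e^{-2\epsilon/(L^2+2)}$. For $\eta=1$, the privacy budget needed for a fixed error below $1/4$ is $\frac38L^2\ln L+O(L^2)$. We also obtain the exact order in $\epsilon$ for rectangular matrices of any fixed shape.**

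***Index Terms*—Differential privacy, shared randomness, secure multiparty computation, distributed matrix multiplication, mean square error.**

## I. Introduction

The BGW protocol [2] multiplies secret-shared values exactly with $2t+1$ nodes while hiding them from any $t$ nodes. Over the reals, fewer nodes suffice if some error and some leakage are tolerated. Devulapalli, Cadambe, Calmon and Jeong [1] formalized this using differential privacy (DP). Node $i$ receives $A+R_i$ and $B+S_i$ and returns their product, and a decoder estimates $AB$ by a linear combination of the answers.

For $t=1$, two responding nodes, and $L\times L$ inputs of unit energy, the bounds stated in [1] on the optimal mean square error are
$$\Big(1+\frac{e^\epsilon-1}{L^2}\Big)^{-2}\ \le\ \text{error}\ \le\ \Big(1+\frac{\epsilon^2}{8L^6}\Big)^{-2}.$$
They place the privacy budget needed for a small constant error between orders $\ln L$ and $L^3$. They also assume that $(R_i)_i$ is independent of $(S_i)_i$, and [1, Sec. V] asks whether dependence would improve the trade-off.

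For matrices there is a particular reason to expect so: two large matrices can have a tiny product. Let $L$ be even and let $\Pi$ be a secret orthogonal projection of rank $L/2$. If $R\Pi\approx0$ and $(I-\Pi)S\approx0$, then $RS\approx0$. These are $L^2$ linear conditions on the noise. However, $\Pi$ has $L^2/4$ degrees of freedom, so only $3L^2/4$ conditions remain for an observer who does not know $\Pi$. We turn this count into a coding scheme, and prove that no scheme decoding from $t+1$ nodes does better.

### Summary of Contributions

We allow an arbitrary joint distribution of all the noise matrices, and decode from any $t+1$ of $P\ge t+1$ nodes. The input energy bound is $\eta\ge1$.

1. For square matrices, we give a scheme and a converse that match up to an absolute constant, uniformly in $L,t,P,\epsilon$ and $\eta$ (Theorem 4.4).
2. For every square size, including scalars, shared randomness improves on all independent-noise schemes by a factor that is unbounded as $\epsilon\to\infty$. For $\epsilon\le L^2$ it gains at most a constant factor.
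3. At $\eta=1$, the budget needed for a fixed error below $1/4$ is $\frac38L^2\ln L+O(L^2)$. Independent noise needs at least $\frac12L^2\ln L-O(L^2)$.
4. For rectangular matrices, the bounds match up to constants depending only on the shape. Inner products of any fixed length $h\ge2$ have optimal error of order $e^{-2\epsilon/3}$ as $\epsilon\to\infty$, whereas independent noise gives at least order $e^{-2\epsilon/(h+2)}$.

Most of the work is in the converse. We show that in any accurate scheme, some $t$ nodes know an approximate quadratic matrix equation satisfied by the inputs. We then bound the volume of its approximate solutions, uniformly over noise of any magnitude.

### A. Related Work

**Differentially Private Secure Multiplication:** Cadambe, Devulapalli, Jeong and Calmon [3] found the exact scalar trade-off for $t<N\le2t$ nodes and gave an extension to matrices. Hu and Cadambe treated erasures and adversaries [4], and products of more factors [5]. These works assume independent noise on different inputs. Our Lemma A.1 is the layered construction of [3], in the polynomial form of [4]. We let its smallest layer depend on both noise matrices.

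**Correlated Randomness and Masking:** Beaver triples [6] allow exact multiplication by $t+1$ parties, but those parties hold extra data and do more than multiply two noisy inputs. Cohen, D'Oliveira and Sprintson [7] show that low-rank masks cannot give pure DP. Our noise concentrates near rank-deficient pairs but has full support.

**Privacy-Utility Trade-offs:** Placing extra density on a small set of low cost is the idea behind the staircase mechanism of Geng and Viswanath [8]. Volume-based lower bounds for pure DP are due to Hardt and Talwar [9]. We use both ideas.

**Geometry of Matrix Products:** The numbers $c$ and $\theta$ below, and the fixed-dimension volume asymptotics that they govern, are known from the work of Aoyagi and Watanabe on reduced-rank regression [10]. See also Pepin Lehalleur and Rimányi [11] and Tian [12]. We need estimates that are uniform in the dimensions and in the location, and that tolerate perturbations of both factors. We prove these directly.

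## II. Background on Differential Privacy

Two inputs are *neighbors* if corresponding entries differ by at most one. A randomized map is $\epsilon$-DP if moving to a neighboring input multiplies the probability of any output event by at most $e^\epsilon$. We use three standard facts [13].

- A function of an $\epsilon$-DP output is $\epsilon$-DP.
- If entries differ by at most an integer $s$, probabilities change by a factor of at most $e^{s\epsilon}$.
- Adding independent Laplace noise of scale $b$ to $n$ entries is $(n/b)$-DP.

If a noise density is multiplied by a function with values in $[1,e^{\epsilon_1}]$ and renormalized, its DP parameter grows by at most $\epsilon_1$. This follows by comparing density ratios.

## III. System Model and Problem Statement

### A. Notations

The inputs are $A\in\mathbb R^{p\times h}$ and $B\in\mathbb R^{h\times q}$. We set $L=\max\{p,h,q\}$ and $n_0=h(p+q)$. The operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and
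$$|X|=\|X\|_F/\sqrt L,\qquad |(X,Y)|^2=|X|^2+|Y|^2 .$$
For matrices with at most $L$ rows and columns, $|X|\le\|X\|$ and $|XY|\le\min\{\|X\||Y|,\,|X|\|Y\|\}$. The letter $C$ denotes an absolute constant that may change between occurrences.

### B. System Model

There are $P$ nodes. Node $i$ receives $\tilde A_i=A+R_i$ and $\tilde B_i=B+S_i$, and returns $\tilde A_i\tilde B_i$. The family $(R_i,S_i)_{i\le P}$ is independent of $(A,B)$ and is otherwise arbitrary. In particular, it need not have densities or moments.

For each set $\mathcal S$ of $N$ nodes, the decoder has fixed real weights and outputs
$$\widehat C_{\mathcal S}=\sum_{i\in\mathcal S}w_{i,\mathcal S}\,\tilde A_i\tilde B_i .$$
The noise distribution and the weights form a *$(P,N)$ coding scheme*.

**Definition 3.1 (Privacy).** A scheme is *$t$-node $\epsilon$-DP* if the map $(A,B)\mapsto(\tilde A_i,\tilde B_i)_{i\in\mathcal T}$ is $\epsilon$-DP for every set $\mathcal T$ of $t$ nodes.

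As in [1], one budget covers both matrices. References [3]–[5] give each input its own budget.

**Definition 3.2 (Accuracy).** The linear mean square error of a scheme $\Gamma$ is
$$\mathsf{LMSE}(\Gamma)=\max_{\mathcal S}\ \sup\ \mathbb E\|\widehat C_{\mathcal S}-AB\|_F^2,$$
where the supremum is over independent random $A,B$ with $\mathbb E\|A\|_F^2,\ \mathbb E\|B\|_F^2\le\eta$.

**Definition 3.3 (Optimal error).** Fix $t\ge1$, $P\ge N=t+1$ and $\epsilon>0$. Let $\mathsf{LMSE}^*$ be the infimum of $\mathsf{LMSE}(\Gamma)$ over $t$-node $\epsilon$-DP schemes. Let $\mathsf{LMSE}^*_{\rm ind}$ be the infimum over those in which $(R_i)_i$ is independent of $(S_i)_i$.

## IV. Summary of Results

For integers $0\le r\le\min\{p,h\}$, put
$$d(r)=(p-r)(h-r)+rq .\tag{4.1}$$
This is the codimension of the set of pairs $(R,S)$ with $\operatorname{rank}R=r$ and $RS=0$. Let $c=\min_r d(r)$, so $1\le c\le L^2$. Since $d$ is strictly convex, it has either one minimizer or two consecutive ones. Set $\theta=0$ in the first case and $\theta=1$ in the second. Define
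$$s=\Big\lceil \frac{L^2}{\epsilon}\Big\rceil,\qquad K=\min\{\eta Ls^2,\ L^3s^4\},\qquad \psi=\Big(\frac{e^{-\epsilon}}{(1+\epsilon)^\theta}\Big)^{1/(c+2)} .$$
All results below concern $N=t+1$ and hold for every $t\ge1$ and $P\ge t+1$. Full proofs are in the appendices.

### A. Achievability

**Theorem 4.1.** *For all $p,h,q$, all $\epsilon>0$ and all $\eta\ge1$,*
$$\mathsf{LMSE}^*\le\min\{\eta^2,\ C^{L^2/c}K\psi^2\}.$$

*Proof sketch.* A layered code converts private noise $(R,S)$ into a scheme whose error is $-RS$. We start with Laplace noise and increase its density by about $e^\epsilon$ on pairs whose product has size at most about $\gamma$. These pairs have mass about $\gamma^c\ln^\theta(e/\gamma)$. Ignoring dimension factors, the mean square error becomes
$$\gamma^2+\frac{e^{-\epsilon}}{\gamma^c\ln^\theta(e/\gamma)},$$
which is balanced at $\gamma\approx\psi$. A variant moves the error into terms linear in $A$ and $B$, and gives the factor $\eta Ls^2$. ∎

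### B. Converse

**Theorem 4.2.** *For all $p,h,q$ and all $\epsilon,\eta>0$,*
$$\mathsf{LMSE}^*\ge\min\{\eta^2/4,\ C^{-L^2/c}K\psi^2\}.$$

*Proof sketch.* Remove the node with the smallest decoding weight. The other $t$ nodes can compute matrices $F,G,H$ for which $(F-A)(G-B)=H$ holds up to small perturbations of the factors and the right side. Only a fraction of about $\gamma^c\ln^\theta(e/\gamma)$ of nearby inputs satisfy such an equation to precision $\gamma$. Privacy then forces the equation to fail badly with a probability large enough to give the bound. ∎

For comparison we need a bound for independent noise. The following one combines a version of the product-of-errors converse of [1], [3] with an entropy estimate.

**Proposition 4.3.** *Let $c_0=h\min\{p,q\}$. For all $\epsilon,\eta>0$,*
$$\mathsf{LMSE}^*_{\rm ind}\ge\min\Big\{\frac{\eta^2}{4},\ \frac{phq}{C}\min\Big\{1,\frac{\eta}{L^2}\Big\}\,e^{-2\epsilon/(c_0+2)}\Big\}.$$

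### C. Tight characterization for square matrices

If $p=h=q=L$, then $d(r)=L^2-rL+r^2$. Hence $c=\lceil3L^2/4\rceil$, $\theta=L\bmod2$, and $L^2/c\le4/3$. Theorems 4.1 and 4.2 give the following.

**Theorem 4.4.** *For $L\times L$ inputs, all $\epsilon>0$ and all $\eta\ge1$, $\mathsf{LMSE}^*$ is within an absolute constant factor of*
$$\min\left\{\eta^2,\ \ \min\{\eta Ls^2,L^3s^4\}\left(\frac{e^{-\epsilon}}{(1+\epsilon)^{L\bmod 2}}\right)^{2/(\lceil3L^2/4\rceil+2)}\right\}.$$

**Corollary 4.5.** *Consider $L\times L$ inputs.*

*(a) Let $\eta=1$ and fix $D_0\in(0,1/4)$. As $L\to\infty$, the infimum of the budgets $\epsilon$ with $\mathsf{LMSE}^*\le D_0$ is $\frac38L^2\ln L+O(L^2)$. For independent noise it is at least $\frac12L^2\ln L-O(L^2)$.*

*(b) For fixed $L$ and $\eta\ge1$, $\mathsf{LMSE}^*/\mathsf{LMSE}^*_{\rm ind}\to0$ as $\epsilon\to\infty$.*

*(c) If $\epsilon\le L^2$ and $\eta\ge1$, then $\mathsf{LMSE}^*_{\rm ind}\le C\cdot\mathsf{LMSE}^*$.*

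*Proof.* In (a), $K\ge L$, with equality for $\epsilon\ge L^2$. Solve Theorems 4.1 and 4.2 and Proposition 4.3 for $\epsilon$. For (b), note that $c<c_0=L^2$ when $L\ge2$, and $\theta=1$ when $L=1$. For (c), the schemes proving Theorem 4.1 use independent noise when $\epsilon\le L^2$. ∎

The table gives examples, for fixed shape and fixed $\eta\ge1$, as $\epsilon\to\infty$.

| Product | Order of $\mathsf{LMSE}^*$ | Lower bound on the order of $\mathsf{LMSE}^*_{\rm ind}$ |
|---|---|---|
| Scalars | $\epsilon^{-2/3}e^{-2\epsilon/3}$ | $e^{-2\epsilon/3}$ |
| $2\times2$ matrices | $e^{-2\epsilon/5}$ | $e^{-\epsilon/3}$ |
| $3\times3$ matrices | $\epsilon^{-2/9}e^{-2\epsilon/9}$ | $e^{-2\epsilon/11}$ |
| Inner product of length $h\ge2$ | $e^{-2\epsilon/3}$ | $e^{-2\epsilon/(h+2)}$ |

## V. Discussion and Future Work

With $t+1$ responding nodes, the value of shared randomness is governed by the geometry of the equation $RS=0$. For square matrices the unbounded gains occur only at large $\epsilon$. At unit input energy, Corollary 4.5(a) shows that large $\epsilon$ is unavoidable in this model, where all entries may change at once.

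Our converse uses a coalition that misses exactly one responding node, so it does not cover $N\ge t+2$. We have not found the leading constants. For very unbalanced shapes, where $c\ll L^2$, we determine the dependence on $\epsilon$ but not on the dimensions. Finally, as in [1], [3], the schemes need high numerical precision, and we do not analyze the cost of sampling the noise.

## Appendix A: Proofs

In both appendices, **$x\lesssim y$ means $x\le C^{L^2}y$**, and $x\simeq y$ means $x\lesssim y\lesssim x$. Such losses are affordable because we finish by taking a root of order at least $c$.

For $0<\gamma\le1$, let $v(\gamma)=\gamma^c\ln^\theta(e/\gamma)$. The function $\gamma\ln(e/\gamma)$ is nondecreasing, and $(1+\epsilon)/(c+2)\le\ln(e/\psi)\le1+\epsilon$. Therefore
$$\frac{\gamma^2v(\gamma)}{\gamma^{c+1}}\ \text{ is nondecreasing in }\gamma,\qquad \frac{e^{-\epsilon}}{c+2}\le\psi^2v(\psi)\le e^{-\epsilon}.\tag{A.1}$$
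The two volume estimates, Lemmas A.2 and A.5, are proved in Appendix B.

### A. Achievability

**Lemma A.1.** *Suppose that adding $(R,S)$ to $(A,B)$ is $\epsilon'$-DP for some $\epsilon'<\epsilon$. Let $X,Y$ be functions of $(R,S)$, and suppose all four matrices have finite fourth moments. Put $Z=XS+RY-RS$. Then*
$$\mathsf{LMSE}^*\le\sup\ \mathbb E\|XB+AY+Z\|_F^2,$$
*where the supremum is over the inputs allowed in Definition 3.2.*

*Proof.* Put $\bar A=A+R$, $\bar B=B+S$, $R'=R-X$ and $S'=S-Y$. Expanding gives
$$\bar A\bar B-R'\bar B-\bar AS'=AB+XB+AY+Z.\tag{A.2}$$
Replace $R'$ by zero whenever $\|R'\|_F>M$, and do the same for $S'$. As $M\to\infty$, the resulting change in the left side of (A.2) tends to zero in mean square, uniformly over the allowed inputs. So we may assume that $R',S'$ are bounded.

Let $\Lambda_j,\Theta_j$, for $0\le j<t$, have fresh independent Laplace entries of scale one. Fix distinct reals $x_1,\dots,x_P$. For small $\delta>0$, set
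$$R_i=R+\delta^2\sum_{j<t}x_i^j\Lambda_j-\delta^3x_i^tR',\qquad S_i=S+\delta^2\sum_{j<t}x_i^j\Theta_j-\delta^3x_i^tS'.$$
In this proof, $O(\cdot)$ refers to $\delta\to0$ with everything else fixed.

*Privacy.* Fix a set $\mathcal T$ of $t$ nodes. By interpolation there are reals $g_j$ with $x_i^t=\sum_{j<t}g_jx_i^j$ for all $i\in\mathcal T$. The view of $\mathcal T$ is therefore a function of $(\bar A,\bar B)$ and
$$\Xi=(\Lambda_j-\delta g_jR',\ \Theta_j-\delta g_jS')_{j<t}.$$
Given $(R,S)$, the density of $\Xi$ is within a factor $e^{\pm O(\delta)}$ of one fixed product Laplace density. Thus the view is $(\epsilon'+O(\delta))$-DP, and hence $\epsilon$-DP for small $\delta$.

*Accuracy.* The output of node $i$ is
$$\bar A\bar B+\delta^2\sum_{j<t}x_i^j(\Lambda_j\bar B+\bar A\Theta_j)-\delta^3x_i^t(R'\bar B+\bar AS')+O(\delta^4),$$
with the remainder measured in root mean square. For any $t+1$ nodes, solve the Vandermonde system
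$$\sum_i w_i=1,\qquad\sum_i w_ix_i^j=0\quad(0<j<t),\qquad\sum_i w_ix_i^t=\delta^{-3}.$$
The weights are $O(\delta^{-3})$. The decoder therefore outputs (A.2) up to $O(\delta)$, uniformly over the allowed inputs. Let $\delta\to0$. ∎

We next choose where to concentrate the noise. Let $r$ be the smallest minimizer of (4.1). Almost every $F\in\mathbb R^{p\times h}$ has $\min\{p,h\}$ distinct nonzero singular values. For such $F$, define orthogonal projections of $\mathbb R^h$ as follows.

- $\Pi_3$ projects onto the right singular vectors of the $r$ largest singular values.
- $\Pi_2$ projects onto the next right singular vector if $\theta=1$, and is zero if $\theta=0$.
- $\Pi_1=I-\Pi_2-\Pi_3$.

Let $\mathcal E_\gamma$ be the set of pairs $(F,G)$, with $F$ as above and $G\in\mathbb R^{h\times q}$, such that
$$\|F\|\le2,\quad\|G\|\le3,\quad\|F\Pi_1\|\le2\gamma,\quad\|\Pi_3G\|\le\gamma,\quad\|F\Pi_2G\|_F\le2\gamma/L.$$

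**Lemma A.2.** *For $0<\gamma\le1$, $\operatorname{vol}(\mathcal E_\gamma)\gtrsim L^{-n_0/2}v(\gamma)$.*

**Proof of Theorem 4.1.** Zero decoding weights give error at most $\eta^2$.

For the other bound, let $\nu$ be the law of $(R,S)$ with independent Laplace entries of scale $4s$. Each entry has variance $32s^2$. The DP parameter of $\nu$ is at most $n_0/(4s)\le\frac12\min\{\epsilon,L^2\}$. Put
$$\gamma=\min\{1,\ C_0^{L^2/c}\psi\},$$
where $C_0\ge e^2$ is an absolute constant chosen below. Since $\psi\ge e^{-2\epsilon/c}$, we have $\gamma=1$ whenever $\epsilon\le L^2$.

If $\gamma=1$, set $\mathcal E=\emptyset$ and $\mu=\nu$. If $\gamma<1$, then $\epsilon>L^2$ and $s=1$. In that case set $\mathcal E=\sqrt L\,\mathcal E_\gamma$. Obtain $\mu$ from $\nu$ by multiplying the density on $\mathcal E$ by $e^{\epsilon-L^2}$ and renormalizing. In both cases the DP parameter of $\mu$ is strictly below $\epsilon$.

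We claim that
$$\mu\le\gamma^2\nu\quad\text{outside }\mathcal E.\tag{A.3}$$
This is trivial for $\gamma=1$, so let $\gamma<1$. On $\mathcal E$, the absolute values of all entries sum to at most $5L^2$, so the density of $\nu$ is $\gtrsim1$ there. Lemma A.2 gives $\nu(\mathcal E)\gtrsim v(\gamma)$. By (A.1), the normalizing constant is at least
$$e^{\epsilon-L^2}\nu(\mathcal E)\ \ge\ C^{-L^2}e^\epsilon v(\gamma)\ \ge\ \frac{C^{-L^2}C_0^{L^2}}{c+2}\,\gamma^{-2}.$$
Here $C$ does not depend on $C_0$, and $c+2\le3^{L^2}$. Taking $C_0\ge3C$ proves (A.3).

Draw $(R,S)$ from $\mu$ and apply Lemma A.1 in two ways.

*First choice.* Take $X=Y=0$, so that $Z=-RS$. On $\mathcal E_\gamma$, writing $FG=F(\Pi_1+\Pi_2+\Pi_3)G$ gives $\|FG\|\le10\gamma$. Using (A.3) outside $\mathcal E$,
$$\mathbb E\|RS\|_F^2\le100L^3\gamma^2+\gamma^2\,phq\,(32s^2)^2\le CL^3s^4\gamma^2.$$

*Second choice.* On $\mathcal E$, take $X=R\Pi_1$ and $Y=\Pi_3S$, so that $Z=-R\Pi_2S$. Then $\|X\|\le2\sqrt L\gamma$, $\|Y\|\le\sqrt L\gamma$ and $\|Z\|_F\le2\gamma$. Outside $\mathcal E$, take $X=R$ and $Y=0$, so that $Z=0$. Since $\eta\ge1$, the mean square error is at most
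$$3(5\eta L+4)\gamma^2+\gamma^2\,\mathbb E_\nu\|RB\|_F^2\le27\eta L\gamma^2+32\eta Ls^2\gamma^2.$$

The better choice gives $CK\gamma^2$, which proves the theorem. When $\gamma=1$, the two choices have $(R',S')=(R,S)$ and $(R',S')=(0,S)$ with $R,S$ independent. The resulting schemes then use independent noise, as asserted in Corollary 4.5(c). ∎

### B. Converse

Fix a $t$-node $\epsilon$-DP scheme with error at most $D$, where $0<D<\eta^2/4$. Fix a set $\mathcal S$ of $t+1$ nodes, with weights $w_i$, and put
$$X=\sum_{i\in\mathcal S}w_iR_i,\qquad Y=\sum_{i\in\mathcal S}w_iS_i,\qquad Z=\sum_{i\in\mathcal S}w_iR_iS_i .$$

**Lemma A.3.** *The weights can be rescaled so that $\sum_i w_i=1$ and*
$$\eta\,\mathbb E|(X,Y)|^2+L\,\mathbb E|Z|^2\le4D.\tag{A.4}$$

*Proof.* With $a=\sum_iw_i-1$, the decoding error is $aAB+XB+AY+Z$. Take $A=\sqrt\eta\,\xi\,e_1e_k^T$ and $B=\sqrt\eta\,\xi'e_ke_1^T$, where $\xi,\xi'$ are independent uniform signs and the $e_k$ are standard basis vectors. Averaging over the signs gives
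$$a^2\eta^2+\eta\,\mathbb E\|Xe_k\|^2+\eta\,\mathbb E\|e_k^TY\|^2+\mathbb E\|Z\|_F^2\le D.$$
Average over $1\le k\le h$ and use $h\le L$. This yields $a^2\eta^2+\eta\,\mathbb E|(X,Y)|^2+L\,\mathbb E|Z|^2\le D$. In particular $|a|<1/2$. Divide the weights by $1+a$. ∎

We use the rescaled weights from now on. Choose $j\in\mathcal S$ with the smallest weight, so $w_j\le1/2$. Put
$$\mathcal T=\mathcal S\setminus\{j\},\qquad W=1-w_j,\qquad u_i=w_i/W,\qquad\lambda=w_j/W.$$
Then $|\lambda|\le1$ and $\sum_{i\in\mathcal T}u_i=1$. Define
$$F=\sum_{i\in\mathcal T}u_iR_i,\qquad G=\sum_{i\in\mathcal T}u_iS_i,\qquad H=-w_j\sum_{i\in\mathcal T}u_i(R_i-F)(S_i-G).$$

**Lemma A.4.** *The map $(A,B)\mapsto(F+A,\ G+B,\ H)$ is $\epsilon$-DP, and*
$$(F-X)(G-Y)=H+\lambda(Z-XY).\tag{A.5}$$

*Proof.* Applying the formulas for $F,G,H$ to the noisy inputs of $\mathcal T$ produces $(F+A,G+B,H)$. This proves privacy.

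Since the weights sum to one, $Z-XY=\sum_{i\in\mathcal S}w_i(R_i-X)(S_i-Y)$. Multiply this identity by $w_j$. The terms with $i\in\mathcal T$ contribute
$$-WH+w_jW(F-X)(G-Y).$$
We have $w_j(R_j-X)=-W(F-X)$ and $w_j(S_j-Y)=-W(G-Y)$, so the term $i=j$ contributes $W^2(F-X)(G-Y)$. Add the contributions, use $w_j+W=1$, and divide by $W$. ∎

Let $\mathcal G_\gamma$ be the set of all triples $(F,G,H)$ that satisfy (A.5) for some $X,Y,Z$ with $|X|,|Y|,|Z|\le\gamma$. This set is closed.

**Lemma A.5.** *Let $|\lambda|\le1$ and $0<\gamma\le1$. For every triple $(F_0,G_0,H)$,*
$$\operatorname{vol}\{(U,V):\ \|U\|,\|V\|\le1,\ (F_0+U,G_0+V,H)\in\mathcal G_\gamma\}\lesssim L^{-n_0/2}v(\gamma).$$

**Proof of Theorem 4.2.** There is an absolute $\kappa\ge1$ with the following property [14, Thm. 4.4.5]. A matrix with at most $L$ rows and columns, and independent entries uniform on $[-1,1]$, has norm at most $\kappa\sqrt L$ with probability at least $3/4$.

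Put $b=\kappa s\sqrt L$ and $T=(F/b,\ G/b,\ H/b^2)$. The triple $T$ satisfies (A.5) with $X/b$, $Y/b$ and $Z/b^2$. By (A.4) and Markov's inequality,
$$\mathbb P(T\notin\mathcal G_\rho)\le\frac{4D}{K\rho^2}\qquad\text{for every }\rho>0.\tag{A.6}$$

Independently of $T$, draw $(U,V)$ with entries uniform on $[-s,s]$, conditioned on $\|U\|,\|V\|\le b$. The conditioning event has probability at least $1/2$. Put $\Delta=(U/b,V/b,0)$. The pair $(U/b,V/b)$ is symmetric and has density $\lesssim L^{n_0/2}$. By Lemma A.5,
$$\mathbb P(T_0\pm\Delta\in\mathcal G_\gamma)\le C^{L^2}v(\gamma)\qquad\text{for every fixed }T_0\text{ and }0<\gamma\le1.\tag{A.7}$$
Since $v(\rho)\le2\rho^{c/2}$, there is an absolute $C_1$ such that the right side is at most $1/2$ at $\rho=C_1^{-L^2/c}$.

Let $\gamma=4\sqrt{D/K}$. If $\gamma>\psi$, we are done, so assume $\gamma\le\psi$. By (A.6), $T\in\mathcal G_\gamma$ with probability at least $3/4$. By Lemma A.4, for each fixed $\Delta$ the law of $T$ is at most $e^{s\epsilon}$ times the law of $T-\Delta$. Hence
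$$\begin{aligned}\frac38&\le\mathbb P(T\in\mathcal G_\gamma,\ T+\Delta\notin\mathcal G_\rho)\\&\le e^{s\epsilon}\,\mathbb P(T-\Delta\in\mathcal G_\gamma,\ T\notin\mathcal G_\rho)\\&\le e^{s\epsilon}\,C^{L^2}v(\gamma)\,\frac{\gamma^2}{4\rho^2}.\end{aligned}$$
The first and last inequalities follow by conditioning on $T$ and using (A.6) and (A.7).

Since $s\epsilon\le\epsilon+L^2$ and $\rho^{-2}\lesssim1$, we get $\gamma^2v(\gamma)\gtrsim e^{-\epsilon}$. By (A.1), $\gamma^2v(\gamma)\le(\gamma/\psi)^{c+1}e^{-\epsilon}$. Thus $\gamma\ge C^{-L^2/c}\psi$, and $D=K\gamma^2/16$ satisfies the claimed bound. ∎

**Proof of Proposition 4.3.** Suppose now that the two noise families are independent, and keep the rescaled weights. As an auxiliary experiment, let $A,B$ have independent entries uniform on $[-\frac12,\frac12]$. The error is $XB+AY+Z$, so (A.4) gives
$$\mathbb E\|\widehat C_{\mathcal S}-AB\|_F^2\le L^2\,\mathbb E|(X,Y)|^2+L\,\mathbb E|Z|^2\le4D\max\{1,L^2/\eta\}.\tag{A.8}$$

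For a set $\mathcal T$ of $t$ nodes, let $\epsilon_A(\mathcal T)$ and $\epsilon_B(\mathcal T)$ be the least DP parameters of its views of $A$ and of $B$. Independence, applied to product events, gives $\epsilon_A(\mathcal T)+\epsilon_B(\mathcal T)\le\epsilon$. Choose distinct $t$-subsets $\mathcal T_1,\mathcal T_2$ of $\mathcal S$; together they cover $\mathcal S$. After swapping them if necessary, $\epsilon_A:=\epsilon_A(\mathcal T_1)$ and $\epsilon_B:=\epsilon_B(\mathcal T_2)$ have sum at most $\epsilon$.

Take a conditionally independent copy of $(A,(R_i)_i)$ given $(\tilde A_i)_{i\in\mathcal T_1}$, and call its input $A'$. Independently, do the same for $B$ and $\mathcal T_2$, obtaining $B'$. Form the alternating sum over the four pairings of originals and copies. Every node's product cancels, because one of its factors is unchanged, while $AB$ becomes $(A-A')(B-B')$. The four pairings have the same law, so
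$$16\,\mathbb E\|\widehat C_{\mathcal S}-AB\|_F^2\ge\operatorname{tr}(\Sigma_A\Sigma_B)\ge h(\det\Sigma_A\det\Sigma_B)^{1/h},\tag{A.9}$$
where $\Sigma_A=\mathbb E(A-A')^T(A-A')$ and $\Sigma_B=\mathbb E(B-B')(B-B')^T$.

Condition on $(\tilde A_i)_{i\in\mathcal T_1}$ and $A'$. All points of the cube are neighbors, so the conditional density of $A$ lies between $m$ and $e^{\epsilon_A}m$ for some $m>0$. Let $\Sigma$ be the conditional mean of $(A-A')^T(A-A')/p$, and put $x=2\pi e(\det\Sigma)^{1/h}$.

The lower bound on the density gives $\Sigma\succeq(m/12)I$, so $x\ge m$. The upper bound shows that the conditional entropy is at least $-\ln m-\epsilon_A$. The Gaussian maximum-entropy bound for each row, with concavity of $\ln\det$, shows that it is at most $(ph/2)\ln x$. Together these give $x^{ph/2+1}\ge e^{-\epsilon_A}$. By concavity of $\det^{1/h}$,
$$(\det\Sigma_A)^{1/h}\ge\frac p{2\pi e}\,e^{-2\epsilon_A/(ph+2)}.$$
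The same argument applies to $\Sigma_B$, with $q$ and $\epsilon_B$. Substitute both bounds in (A.9) and compare with (A.8). ∎

## Appendix B: Volumes Near a Fiber of Matrix Multiplication

All matrices here have at most $L$ rows and columns. A *Gaussian matrix* has independent $N(0,1/L)$ entries. We use three facts.

**(V1)** In an $n$-dimensional normed space, a ball of radius $\rho$ is covered by $(1+2\rho/\gamma)^n$ balls of radius $\gamma$.

**(V2)** In $\mathbb R^{m\times n}$, a ball of radius $\gamma$ in either $\|\cdot\|$ or $|\cdot|$ has volume $\simeq(\gamma/\sqrt L)^{mn}$. The Gaussian density is $\simeq L^{mn/2}$ on $\{|X|\le C\}$, and is at most $L^{mn/2}$ everywhere.

The density claims are immediate. A Gaussian matrix has $\mathbb E\|X\|\le2$ [14, Thm. 7.3.1]. So both centered balls of radius $4$ have Gaussian probability in $[1/2,1]$, and the volume claims follow by scaling.

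**(V3)** The set $\{|X|\le\gamma\}$ contains a $\gamma$-net in operator norm of size $\lesssim1$. To see this, take a maximal $\gamma$-separated subset. The operator-norm balls of radius $\gamma/2$ around its points are disjoint and lie in $\{|X|\le3\gamma/2\}$. Now apply (V2).

**Lemma B.1.** *Let $\sigma_1<\dots<\sigma_k$ be the singular values of an $m\times n$ Gaussian matrix, where $k=\min\{m,n\}$. Put $a_j=|m-n|+2j-1$.*

*(a) Their joint density is $\lesssim\prod_j\sigma_j^{a_j-1}e^{-L\sigma_j^2/2}$.*

*(b) If $0<\tau_1\le\dots\le\tau_k\le1$, then $\mathbb P(\tau_j<\sigma_j\le2\tau_j\text{ for all }j)\gtrsim\prod_j\tau_j^{a_j}$.*

*Proof.* By [15, Cor. 3.2.19], the density on ordered tuples is proportional to
$$f(\sigma)=\prod_j\sigma_j^{|m-n|}e^{-L\sigma_j^2/2}\prod_{i<j}(\sigma_j^2-\sigma_i^2)\ \le\ \prod_j\sigma_j^{a_j-1}e^{-L\sigma_j^2/2}.$$
Since $1\le a_j\le2L$, we have $\sigma^{a_j-1}\le e^{2L\sigma}$. Each factor on the right therefore integrates to at most $C^L$, and $\int f\lesssim1$.

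Now restrict to $\sigma_j=\tau_jy_j$ with $y_j\in[1+\frac{2j-1}{2L},\,1+\frac jL]$. For $i<j$,
$$\sigma_j^2-\sigma_i^2\ge\tau_j^2(y_j^2-y_i^2)\ge\tau_j^2(j-i)/L.$$
Also $(j-1)!/L^{j-1}\ge e^{-L}$. The integral of $f$ over this box is thus at least
$$\prod_j\frac{e^{-3L}}{2L}\tau_j^{a_j}\ \gtrsim\ \prod_j\tau_j^{a_j}.$$
Together with $\int f\lesssim1$, this proves (b). Taking all $\tau_j=1$ gives $\int f\gtrsim1$, which proves (a). ∎

We will also use the identity
$$\sum_{j\le k-r}a_j=(m-r)(n-r)\qquad(0\le r\le k).\tag{B.1}$$

**Proof of Lemma A.2.** By (V2), it suffices to show that independent Gaussian matrices $F,G$ lie in $\mathcal E_\gamma$ with probability $\gtrsim v(\gamma)$. Let $k=\min\{p,h\}$. Given $F$, the components $\Pi_1G,\Pi_2G,\Pi_3G$, written in orthonormal bases, are independent Gaussian matrices.

Suppose $\theta=0$. Apply Lemma B.1(b) with $\tau_j=\gamma$ for $j\le k-r$ and $\tau_j=1$ otherwise. By (B.1), this event for $F$ has probability $\gtrsim\gamma^{(p-r)(h-r)}$. By (V2), the conditions $\|\Pi_3G\|\le\gamma$ and $\|\Pi_1G\|\le1$ have conditional probability $\gtrsim\gamma^{rq}$. Together they imply $(F,G)\in\mathcal E_\gamma$, and their probability is $\gtrsim\gamma^{d(r)}=\gamma^c$.

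Suppose $\theta=1$. Then $d(r)=d(r+1)$, which says that $a_{k-r}=q$. For each $\tau\in\{1,\frac12,\frac14,\dots\}\cap[\gamma,1]$, modify the preceding event by taking $\tau_{k-r}=\tau$ and also requiring $\|\Pi_2G\|\le\gamma/(\tau L)$. The event still implies $(F,G)\in\mathcal E_\gamma$. Since $L^{-q}\ge e^{-L^2}$, its probability is
$$\gtrsim\gamma^{(p-r-1)(h-r-1)}\,\tau^q\,\gamma^{rq}\Big(\frac{\gamma}{\tau L}\Big)^q\gtrsim\gamma^{d(r+1)}=\gamma^c.$$
These events are disjoint, and there are at least $\frac12\ln(e/\gamma)$ of them. ∎

For the upper bound we first treat bounded factors. Write $v_{m,g,n}$ for the function $v$ associated with the shape $(m,g,n)$ in place of $(p,h,q)$. If a dimension is zero, then $v_{m,g,n}=1$. From here on, balls and diameters refer to $|\cdot|$ unless stated otherwise.

**Lemma B.2.** *Fix an absolute constant $C_2$. For every $H$ and $0<\gamma\le1$, the set*
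$$\{(M_1,M_2)\in\mathbb R^{m\times g}\times\mathbb R^{g\times n}:\ \|M_1\|,\|M_2\|\le3,\ \ |M_1M_2-H|\le C_2\gamma\}$$
*is covered by $\lesssim\gamma^{-g(m+n)}v_{m,g,n}(\gamma)$ balls of radius $\gamma$.*

*Proof.* If a dimension is zero, use (V1). Otherwise take a maximal $\gamma$-separated subset. Around each of its points, place the product of two operator-norm balls of radius $\gamma/4$. These products are disjoint, and each has Gaussian probability $\gtrsim\gamma^{g(m+n)}$ by (V2). They all lie in $\{|M_1M_2-H|\le C\gamma\}$. It remains to show that this event has Gaussian probability $\lesssim v_{m,g,n}(\gamma)$.

Let $\sigma_j$ be the singular values of $M_1$. Markov's inequality, followed by Gaussian integration over the $n$ columns of $M_2$, gives
$$\begin{aligned}\mathbb P(|M_1M_2-H|\le C\gamma)&\lesssim\mathbb E\exp\Big(-\frac{L\|M_1M_2-H\|_F^2}{2\gamma^2}\Big)\\&\le\mathbb E\det(I+\gamma^{-2}M_1^TM_1)^{-n/2}\ \le\ \mathbb E\prod_j\min\{1,\gamma/\sigma_j\}^n.\end{aligned}$$
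By Lemma B.1(a), with $a_j=|m-g|+2j-1$, this is
$$\lesssim\prod_j\int_0^\infty\sigma^{a_j-1}\min\{1,\gamma/\sigma\}^ne^{-L\sigma^2/2}\,d\sigma.$$
Split each integral at $\gamma$ and $1$. It is at most $C^L\gamma^{\min\{a_j,n\}}$, with an extra factor $\ln(e/\gamma)$ if $a_j=n$. The $a_j$ are strictly increasing, so (B.1) gives
$$\sum_j\min\{a_j,n\}=\min_r\,[(m-r)(g-r)+rn].$$
At most one $a_j$ equals $n$, and this happens exactly when the minimum is attained twice. ∎

A coding scheme may use arbitrarily large noise, so we must remove the bound on the factors.

**Lemma B.3.** *For all $F_0\in\mathbb R^{p\times h}$, $G_0\in\mathbb R^{h\times q}$, $H\in\mathbb R^{p\times q}$ and $0<\gamma\le1$, the set*
$$\Omega=\{(F,G):\ \|F-F_0\|\le1,\ \ \|G-G_0\|\le1,\ \ |FG-H|\le\gamma\}$$
*is covered by $\lesssim\gamma^{-n_0}v(\gamma)$ balls of radius $C\gamma$.*

*Proof.* By orthogonal changes of basis on the left of $F$ and the right of $G$, assume that $F_0$ has orthogonal rows and $G_0$ has orthogonal columns.

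Let $F_1$ consist of the $k$ rows of $F$ whose counterparts in $F_0$ have length greater than $2$. Let $F_2$ consist of the other $m=p-k$ rows. Split the columns of $G$ in the same way into $G_1$, with $l$ columns, and $G_2$, with $n=q-l$ columns. Denote the large blocks of the centers by $F_{01}$ and $G_{01}$. Then $k,l\le h$. On $\Omega$ we have $\|F_2\|,\|G_2\|\le3$, and all singular values of $F_1$ and $G_1$ are at least $1$.

*Step 1: the large blocks.* Define a linear map into $\mathbb R^{k\times l}$ by $J(U,V)=F_{01}V+UG_{01}$. Then
$$JJ^*M=F_{01}F_{01}^TM+MG_{01}^TG_{01},$$
so all eigenvalues of $JJ^*$ are at least $8$. In particular, $\dim\ker J=h(k+l)-kl$.

Write $(F_1,G_1)=(F_{01}+U,\ G_{01}+V)$, so that $F_1G_1=F_{01}G_{01}+J(U,V)+UV$. For two points of $\Omega$, let $\Delta=(U-U',V-V')$. Let $\Delta^\parallel$ and $\Delta^\perp$ be its components in $\ker J$ and in the orthogonal complement. Then
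$$\sqrt8\,|\Delta^\perp|\le|J\Delta|\le2\gamma+|UV-U'V'|\le2\gamma+\sqrt2\,|\Delta|.$$
It follows that $|\Delta|\le2|\Delta^\parallel|+2\gamma$. Apply (V1) to the projections onto $\ker J$. This partitions $\Omega$ into $\lesssim\gamma^{-(h(k+l)-kl)}$ pieces, on each of which $(F_1,G_1)$ has diameter at most $6\gamma$.

*Step 2: the mixed blocks.* Fix a piece and a point $(F^*,G^*)$ in it. Every $(F,G)$ in that piece satisfies
$$|F_1^*(G_2-G_2^*)|\le|F_1G_2-F_1^*G_2^*|+|F_1-F_1^*|\,\|G_2\|\le20\gamma.$$
Thus $G_2-G_2^*$ is within $20\gamma$ of a matrix with columns in $\ker F_1^*$, a subspace of dimension $h-k$. Likewise, $F_2-F_2^*$ is within $20\gamma$ of a matrix with rows in $\ker (G_1^*)^T$, a subspace of dimension $h-l$.

Put $g=\max\{0,h-k-l\}$. Choose $Q\in\mathbb R^{h\times g}$ with orthonormal columns lying in both kernels, and let $\Pi=I-QQ^T$. Then $(F_2\Pi,\Pi G_2)$ lies within $C\gamma$ of a ball of radius $C$ in an affine space of dimension $m(h-l-g)+n(h-k-g)$. By (V1), the piece splits into
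$$\lesssim\gamma^{-m(h-l-g)-n(h-k-g)}$$
parts, on each of which $(F_2\Pi,\Pi G_2)$ has diameter at most $C\gamma$.

*Step 3: the bounded blocks.* Put $M_1=F_2Q$ and $M_2=Q^TG_2$. Then
$$F_2G_2=M_1M_2+(F_2\Pi)(\Pi G_2).$$
On each part, the left side and the last term vary by at most $C\gamma$. Hence $|M_1M_2-H'|\le C\gamma$ for a fixed matrix $H'$. By Lemma B.2, the part splits into $\lesssim\gamma^{-g(m+n)}v_{m,g,n}(\gamma)$ sets, on each of which the whole pair $(F,G)$ has diameter at most $C\gamma$.

*Step 4: counting.* Since $kl+ml+nk=pq-mn$, the total number of sets is
$$\lesssim\gamma^{-n_0}\cdot\gamma^{pq-mn}v_{m,g,n}(\gamma).$$
It remains to show that $\gamma^{pq-mn}v_{m,g,n}(\gamma)\le v(\gamma)$.

If $h<k+l$, then $g=0$ and $pq-mn=kq+(p-k)l\ge d(k)\ge c$.

If $h\ge k+l$, then for $0\le r\le\min\{m,g\}$, expansion gives
$$pq-mn+(m-r)(g-r)+rn=d(k+r)\ge c.$$
If $v_{m,g,n}$ contains a logarithm, this identity shows that $d$ takes equal values at two consecutive integers of its domain. By strict convexity both minimize $d$, so $\theta=1$ and $v$ contains the logarithm too. ∎

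**Proof of Lemma A.5.** Let $(U,V)$ belong to the set in question, with witnesses $X,Y,Z$. Choose $X^*,Y^*$ from the nets in (V3) so that $\|X-X^*\|,\|Y-Y^*\|\le\gamma$. There are $\lesssim1$ possible pairs $(X^*,Y^*)$, and
$$|XY-X^*Y^*|\le\|X-X^*\|\,|Y|+|X^*|\,\|Y-Y^*\|\le2\gamma^2.$$
Put $F=F_0+U-X$ and $G=G_0+V-Y$. Then
$$\|F-(F_0-X^*)\|\le2,\qquad\|G-(G_0-Y^*)\|\le2,\qquad|FG-(H-\lambda X^*Y^*)|\le3\gamma.$$
For each fixed $(X^*,Y^*)$, the pair $(F/2,G/2)$ therefore lies in a set of the form treated in Lemma B.3. Since $|X|,|Y|\le\gamma$, all possible $(U,V)$ are covered by $\lesssim\gamma^{-n_0}v(\gamma)$ balls of radius $C\gamma$. By (V2), each has volume $\lesssim\gamma^{n_0}L^{-n_0/2}$. Multiplying the two bounds completes the proof. ∎
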